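\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Vector-valued self-normalized concentration via two-point convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free bounds for self-normalized processes are a basic tool of sequential inference. Martinez-Taboada, Gonzalez, and Ramdas obtained such bounds beyond sub-Gaussianity from a single nonnegative supermartingale, whose validity rests on an inequality of Pinelis. In this note, we give a short and self-contained proof of their supermartingale theorem, with the same assumptions and constants. The second-order analysis behind Pinelis' inequality is replaced by one application of Jensen's inequality at two points. As a by-product, the construction extends to two-sided sub-$\psi$ noises and to symmetric noises without moments.
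\end{abstract}

\section{Introduction}\label{sec:intro}

Confidence sets in online regression and linear bandits are commonly built from self-normalized processes \citep{abbasi}. Given adaptively chosen vectors $X_t$ in a Hilbert space, centered real noises $\epsilon_t$, and $\rho>0$, the objects of interest are
\begin{align}\label{eq:def}
V_t=\sum_{i\le t}X_iX_i^T,\qquad M_t=\sum_{i\le t}X_i\epsilon_i,\qquad s_t=\big\|(\rho I+V_t)^{-1/2}M_t\big\|,
\end{align}
and one seeks bounds on $s_t$ that are uniform in time and free of the dimension. The main theorem of \citet{mgr} states that $\cosh(\lambda s_t)$, suitably discounted, is a nonnegative supermartingale. Their Bernstein, Bennett, and empirical Bennett inequalities are all derived from it.

The vector-valued part of their proof is delegated to \citet{pinelis}, whose argument handles arbitrary martingale increments in smooth Banach spaces. The increments in \eqref{eq:def} are far more special, since each lies on a line that is known one step in advance. Can this be used to reduce the theorem directly to a scalar Chernoff bound? We show that it can, in two displayed lines.

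\paragraph{Related work.} The only earlier proof of the theorem that we know of is the original one. We compare the two in Section~\ref{sec:comparison}, and discuss further literature in Appendix~\ref{app:related}.

The geometric principle that we use, namely that a convex function of $\|x+y\|^2$ is extremal for collinear vectors, is not new. In online learning, it appears in \citet[Lemma 8]{mcmahan} and \citet[Lemma 10]{orabona}. Two recent uses in probability are the closest to ours. \citet[Lemma 6]{js} compare bounded martingale increments with collinear Rademacher steps, which gives bounds in terms of the range of the increments, rather than their variance. The proof of Lemma C.1 in \citet{robust} uses the convexity of $\cosh\sqrt{u}$, as we do, but for independent summands and after a symmetrization that doubles the variance.

\paragraph{Main contributions and techniques.} We prove \citet[Theorem 1]{mgr} in full, without differentiating the norm or invoking any vector-valued probabilistic result. The key is to measure the angle between the current state and the \emph{predictable direction} of the next increment, leaving the sign of the noise in the scalar factor. The weights in Jensen's inequality are then predictable, so neither boundedness nor symmetrization is needed. The resulting bound is pathwise, and it also yields the theorem under a two-sided sub-$\psi$ condition, which the original construction does not cover.

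\section{Preliminaries}\label{sec:prelim}

\subsection{Hilbert spaces and supermartingales}

Let $H$ be a real separable Hilbert space with identity operator $I$, and write $xx^T$ for the operator $h\mapsto\la x,h\ra x$. Given a filtration $(\F_t)_{t\ge0}$, we abbreviate $\E[\,\cdot\mid\F_t]$ to $\E_t$. A quantity attached to round $t$ is \emph{predictable} if it is $\F_{t-1}$-measurable. Conditional expectations of nonnegative variables may be infinite, with the conventions $0\cdot\infty=0$ and $\exp(-\infty)=0$. The following result of \citet{ville} is needed only in Section~\ref{sec:ineq}.

\begin{fact}[Ville's inequality]\label{fact:ville}
A nonnegative supermartingale $(L_t)$ with $L_0=1$ satisfies $\Pb(\exists t: L_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{fact}

\subsection{Two-point convexity}

The function $u\mapsto\cosh\sqrt u=\sum_{k\ge0}u^k/(2k)!$ is convex on $[0,\infty)$, because every term of the series is. Since $\cosh$ is even, this means that
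\begin{align}\label{eq:jensen}
\cosh\sqrt{px^2+(1-p)y^2}\le p\cosh x+(1-p)\cosh y,\qquad x,y\in\R,\quad p\in[0,1].
\end{align}

\section{Problem statement}\label{sec:problem}

Consider processes $(X_t)_{t\ge1}$ in $H$ and $(\epsilon_t)_{t\ge1}$ in $\R$. Fix $\rho>0$ and define $V_t$, $M_t$, and $s_t$ by \eqref{eq:def}, so that $s_0=0$. We also write
\begin{align*}
A_t=\rho I+V_t,\qquad G_t=A_t^{-1/2}X_t.
\end{align*}
The setting is that of \citet[Assumption 1]{mgr}.

\begin{assumption}\label{ass:main}
For some filtration $(\F_t)_{t\ge0}$ and every $t\ge1$: (i) $X_t$ is predictable, (ii) $\epsilon_t$ is $\F_t$-measurable, and (iii) $\E_{t-1}\epsilon_t=0$.
\end{assumption}

In particular, $G_t$ and $A_t^{-1/2}M_{t-1}$ are predictable, being continuous functions of $X_1,\dots,X_t$ and $\epsilon_1,\dots,\epsilon_{t-1}$. Neither $X_t$ nor $\epsilon_t$ is assumed to be bounded.

\section{Main results}\label{sec:main}

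Section~\ref{sec:norm} records two standard properties of the normalization, and Section~\ref{sec:theorem} proves the theorem. Section~\ref{sec:ineq} presents further consequences of the proof, and Section~\ref{sec:comparison} compares it with the existing one.

\subsection{Controlling the normalization}\label{sec:norm}

For any $m\in H$, completing the square gives
\begin{align*}
\|A_t^{-1/2}m\|^2=\max_{h\in H}\Big\{2\la h,m\ra-\rho\|h\|^2-\sum_{i\le t}\la h,X_i\ra^2\Big\}.
\end{align*}
The expression in braces is nonincreasing in $t$, and for $m=X_t$ it is at most $2\la h,X_t\ra-\la h,X_t\ra^2\le1$. Hence
\begin{align}\label{eq:norm}
\|A_t^{-1/2}M_{t-1}\|\le s_{t-1},\qquad \|G_t\|\le1.
\end{align}

\subsection{The self-normalized supermartingale}\label{sec:theorem}

\begin{theorem}[{\citealp[Theorem 1]{mgr}}]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds. Fix $\lambda>0$ and set
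\begin{align*}
e_t(\lambda)=\|G_t\|^2\,\E_{t-1}\big[\exp(\lambda|\epsilon_t|)-\lambda|\epsilon_t|-1\big].
\end{align*}
Then
\begin{align*}
S_t=\cosh\Big(\lambda\big\|(\rho I+V_t)^{-1/2}M_t\big\|\Big)\exp\Big(-\sum_{i\le t}e_i(\lambda)\Big)
\end{align*}
is a nonnegative supermartingale.
\end{theorem}

\begin{proof}
Fix $t\ge1$, and let $f=\lambda A_t^{-1/2}M_{t-1}$, $a=\|f\|$, and $\xi=\lambda\|G_t\|\epsilon_t$. By Cauchy--Schwarz, $\la f,G_t\ra=(2p-1)\,a\|G_t\|$ for a predictable $p\in[0,1]$ (take $p=1/2$ if $a\|G_t\|=0$). Expanding the square,
\begin{align}\label{eq:identity}
(\lambda s_t)^2=\|f+\lambda\epsilon_tG_t\|^2=a^2+2(2p-1)a\xi+\xi^2=p(a+\xi)^2+(1-p)(a-\xi)^2.
\end{align}
Therefore, by \eqref{eq:jensen},
\begin{align}\label{eq:pathwise}
\cosh(\lambda s_t)\le p\cosh(a+\xi)+(1-p)\cosh(a-\xi)=w_+e^{\xi}+w_-e^{-\xi},
\end{align}
where the weights $w_\pm=\frac12\big(pe^{\pm a}+(1-p)e^{\mp a}\big)$ are positive and predictable. By \eqref{eq:norm}, they satisfy $w_++w_-=\cosh a\le\cosh(\lambda s_{t-1})$.

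It remains to bound two scalar exponential moments. Since $\E_{t-1}\xi=0$ and $\|G_t\|^k\le\|G_t\|^2$ for $k\ge2$,
\begin{align}\label{eq:scalar}
\E_{t-1}e^{\pm\xi}\le1+\E_{t-1}\sum_{k\ge2}\frac{(\lambda\|G_t\|\,|\epsilon_t|)^k}{k!}\le1+e_t(\lambda)\le\exp(e_t(\lambda)).
\end{align}
Together, \eqref{eq:pathwise} and \eqref{eq:scalar} give $\E_{t-1}\cosh(\lambda s_t)\le\exp(e_t(\lambda))\cosh(\lambda s_{t-1})$. Multiplying by the predictable factor $\exp(-\sum_{i\le t}e_i(\lambda))$ yields $\E_{t-1}S_t\le S_{t-1}$ (trivially so where this factor vanishes). Finally, $S_t\ge0$ and $\E S_t\le S_0=1$, so $S_t$ is integrable.
\end{proof}

In words, \eqref{eq:identity} says that a step in $H$ has the same effect on the squared norm as an average of two steps on the real line, one by $+\xi$ and one by $-\xi$. The geometry of $H$ only determines the weights of this average, and it does so before the noise is drawn.

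\subsection{Concentration inequalities}\label{sec:ineq}

Inequality \eqref{eq:pathwise} holds for every value of the noise. We may thus replace \eqref{eq:scalar} with any other two-sided exponential bound, even one whose compensator is not predictable. The proof of the following statement is in Appendix~\ref{app:prop}.

\begin{proposition}[From scalar to self-normalized bounds]\label{prop:transfer}
Suppose that parts (i) and (ii) of Assumption~\ref{ass:main} hold. Fix $\lambda>0$, and let $(\kappa_t)$ be a nonnegative adapted process such that, for both signs and all $t\ge1$,
\begin{align}\label{eq:kappa}
\E_{t-1}\exp\big(\pm\lambda\|G_t\|\epsilon_t-\kappa_t\big)\le1.
\end{align}
Then $\cosh(\lambda s_t)\exp(-\sum_{i\le t}\kappa_i)$ is a nonnegative supermartingale. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\big\|(\rho I+V_t)^{-1/2}M_t\big\|\le\frac{\sum_{i\le t}\kappa_i+\log(2/\delta)}{\lambda}\qquad\text{for all }t\ge1.
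\end{align*}
\end{proposition}

For centered noises, the choice $\kappa_t=e_t(\lambda)$ recovers \citet[Proposition 1]{mgr}. Those authors point out that their condition on the noise is stronger than the usual sub-$\psi$ condition of \citet{howard}. Part (a) below shows that the usual condition, imposed on both tails, suffices. Part (b) is a self-normalized counterpart of the bounds for symmetric increments in \citet[Theorem 3.6]{pinelis} and \citet{delapena}. Both are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:examples}
Suppose that parts (i) and (ii) of Assumption~\ref{ass:main} hold, and fix $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $(\sigma_t)$ be predictable, and let $\psi:(0,\lambda]\to[0,\infty)$ be such that $\psi(u)/u^2$ is nondecreasing. If $\E_{t-1}e^{\pm u\epsilon_t}\le\exp(\psi(u)\sigma_t^2)$ for all $t$ and $u\in(0,\lambda]$, then Proposition~\ref{prop:transfer} applies with $\kappa_t=\psi(\lambda)\sigma_t^2\|G_t\|^2$.
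\item[(b)] If $\epsilon_t$ and $-\epsilon_t$ have the same conditional law given $\F_{t-1}$ for all $t$, then Proposition~\ref{prop:transfer} applies with $\kappa_t=\lambda^2\epsilon_t^2\|G_t\|^2/2$. No moments are required.
\end{enumerate}
\end{corollary}

The monotonicity in (a) holds for the sub-Gaussian function $u^2/2$ and, for $B>0$, for the sub-Poisson function $(e^{Bu}-Bu-1)/B^2$ and the sub-Gamma function $u^2/(2-2Bu)$ with $\lambda<1/B$. The gain can be large. For conditionally standard Gaussian noises, (a) gives $\kappa_t=\|G_t\|^2\lambda^2/2$, whereas $e_t(\lambda)\ge\|G_t\|^2\,\E_{t-1}[\cosh(\lambda\epsilon_t)-1]=\|G_t\|^2(e^{\lambda^2/2}-1)$.

\subsection{Comparison to existing work}\label{sec:comparison}

The proof of \citet{mgr} also uses \eqref{eq:norm} and the series comparison in \eqref{eq:scalar}, and we take both steps from them. Their remaining ingredient is the inequality
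\begin{align}\label{eq:pinelis}
\E\cosh\|f+Y\|\le\cosh\|f\|\;\E\big[e^{\|Y\|}-\|Y\|\big]
\end{align}
for a fixed $f\in H$ and a centered random vector $Y$, which comes from the proof of \citet[Theorem 3.2]{pinelis}. That proof has four steps:
\begin{enumerate}
\item a reduction to finitely-valued martingales and a smoothed norm, which justifies differentiating;
\item the bound $\frac{d^2}{dr^2}\cosh\|f+ry\|\le\|y\|^2\cosh\|f+ry\|$;
\item the bound $\cosh\|f+ry\|\le e^{r\|y\|}\cosh\|f\|$ for $r\in[0,1]$;
\item Taylor's formula with integral remainder, applied to $r\mapsto\E\cosh\|f+rY\|$.
\end{enumerate}
The first step can be avoided in a Hilbert space, but recent direct treatments still go through the second derivative; see, e.g., \citet[Appendix B.1]{nguyen}. In our proof, all four steps are replaced by the identity \eqref{eq:identity} and the convexity inequality \eqref{eq:jensen}, and only real random variables are integrated. Moreover, the third step discards the sign of the increment, which is why $|\epsilon_t|$ appears in the original noise condition. In contrast, \eqref{eq:pathwise} keeps the sign, and it is an equality when $H=\R$.

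Although we do not need \eqref{eq:pinelis}, it also follows quickly from \eqref{eq:jensen}, as shown in Appendix~\ref{app:pinelis}. Pinelis' argument remains the more general one, since it covers $2$-smooth Banach spaces, while ours requires an inner product.

\section{Conclusion}\label{sec:conclusion}

We have shown that the self-normalized supermartingale of \citet{mgr} follows from expanding a square, applying Jensen's inequality at two points, and bounding a scalar moment generating function. The same argument turns any two-sided scalar bound of the form \eqref{eq:kappa} into a dimension-free self-normalized one. Like the original proof, ours discards the contraction in the first inequality of \eqref{eq:norm}, so it does not remove the logarithmic looseness discussed by those authors. It would be interesting to know whether this contraction can be exploited within an equally short argument.

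\appendix

\section{Proofs}\label{app:proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:prop}

The derivation of \eqref{eq:pathwise} did not use part (iii) of Assumption~\ref{ass:main}. Multiplying \eqref{eq:pathwise} by $e^{-\kappa_t}$ and applying \eqref{eq:kappa},
\begin{align*}
\E_{t-1}\big[\cosh(\lambda s_t)e^{-\kappa_t}\big]\le w_+\E_{t-1}e^{\xi-\kappa_t}+w_-\E_{t-1}e^{-\xi-\kappa_t}\le w_++w_-\le\cosh(\lambda s_{t-1}).
\end{align*}
Multiplying by the predictable factor $\exp(-\sum_{i<t}\kappa_i)$ gives the supermartingale property, and the initial value is $1$. By Fact~\ref{fact:ville} and $e^x\le2\cosh x$, with probability at least $1-\delta$ we have $\exp(\lambda s_t-\sum_{i\le t}\kappa_i)\le2/\delta$ for all $t$. Solving for $s_t$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:cor}

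(a) By the monotonicity of $\psi(u)/u^2$, every constant $v\in[-1,1]$ satisfies
\begin{align*}
\E_{t-1}\exp\big(\lambda v\epsilon_t-\psi(\lambda)\sigma_t^2v^2\big)\le1.
\end{align*}
The same bound then holds for every predictable $v\in[-1,1]$ that takes finitely many values. By pointwise approximation and the conditional Fatou lemma, it holds for every predictable $v\in[-1,1]$. In view of \eqref{eq:norm}, we may take $v=\pm\|G_t\|$, which gives \eqref{eq:kappa}.

(b) The variable $\xi=\lambda\|G_t\|\epsilon_t$ is conditionally symmetric, and $\kappa_t=\xi^2/2$. Since $\cosh x\le e^{x^2/2}$, we obtain $\E_{t-1}e^{\pm\xi-\xi^2/2}=\E_{t-1}[e^{-\xi^2/2}\cosh\xi]\le1$. \qed

\subsection{Proof of inequality~(\ref{eq:pinelis})}\label{app:pinelis}

For $f,y\in H$, write $a=\|f\|$, $b=\|y\|$, and $\la f,y\ra=cab$ with $c\in[-1,1]$. Then $\|f+y\|^2=\frac{1+c}2(a+b)^2+\frac{1-c}2(a-b)^2$, so \eqref{eq:jensen} gives
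\begin{align}\label{eq:hyperbolic}
\cosh\|f+y\|\le\cosh a\cosh b+c\sinh a\sinh b.
\end{align}
Since $c\sinh a\le\cosh a$ and $\sinh b-b\ge0$, the right-hand side is at most $(e^b-b)\cosh a+cb\sinh a$. The last term equals $\la f,y\ra(\sinh a)/a$, or zero if $a=0$. It is linear in $y$, and so it has mean zero when $y$ is replaced by a centered $Y$. \qed

\section{Extended related work}\label{app:related}

\paragraph{Comparison geometry and dimension reduction.} The right-hand side of \eqref{eq:hyperbolic} is the expression in the hyperbolic law of cosines. Thus \eqref{eq:hyperbolic}, like \eqref{eq:pathwise}, expresses a classical fact: given two sides and the angle between them, the third side of a triangle is no longer in the Euclidean plane than in the hyperbolic plane \citep[Chapter II.1]{bh}. A probabilistic form of dimension reduction is due to \citet{ks}, who match the norms of a Euclidean martingale and of its increments with those of a planar martingale.

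\paragraph{Self-normalized processes in Hilbert spaces.} Work up to 2025 is surveyed by \citet{mgr}. Since then, \citet{janz} has constructed a different supermartingale, with a log-determinant correction, for martingales with bounded increments that are normalized by their predictable covariance. Those increments need not lie on a predictable line. \citet[Appendix B.2]{mayo} treats processes that undergo predictable contractions by dilating them to martingales, to which Pinelis' inequalities are then applied.

\end{document}
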